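# A Single-State Characterization of Finite-State Dimension and Optimal Agafonov Bounds for Strongly Connected Selectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Gimbert and Pulari expressed the finite-state dimension of a binary sequence through the transition statistics of the fair Markov chains that it drives. We show that one statistic per chain suffices: the frequency of visits to a single state. Along one explicit sequence of chains, the lower and upper frequencies of that state, divided by its stationary probability, converge to the dimension and the strong dimension of every input.

The same authors extended Agafonov's theorem, with an unspecified error, to sequences of dimension close to 1. For every strongly connected selector, we determine the optimal lower bound on the dimension of the selected subsequence, at every input dimension. It is given by the growth of products of two explicit matrices. We also give an exact limit formula for the trade-off with the unselected subsequence, for positive bounds on the two dimensions. The error in the earlier inequality is $O((1-\dim_{\rm FS}X)^{3/2})$, and this exponent cannot be raised in general. Finally, it is undecidable whether a given selector maps all sequences of dimension above $1/2$ to sequences of positive dimension.

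## 1 Introduction

The finite-state dimension of a sequence is the number of bits per symbol that finite automata need to describe it. Dai, Lathrop, Lutz and Mayordomo [11] defined it by means of gamblers, and Athreya, Hitchcock, Lutz and Mayordomo [2] introduced its dual, the finite-state strong dimension. We write these as $\dim$ and $\operatorname{Dim}$. All sequences in this paper are binary.

Dimension 1 is equivalent to Borel normality [7], and two classical theorems describe how automata behave on normal inputs. Schnorr and Stimm [17] showed that $X$ is normal exactly when every fair irreducible Markov chain driven by $X$ visits its states with their stationary frequencies. Agafonov [1] showed that an infinite subsequence selected from a normal sequence by an automaton is again normal.

Bienvenu, Gimbert and Pulari [5] carried both theorems over to finite-state dimension. They proved that

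$$\dim X=1-\sup_M\ \sup_{\mu\in\mathcal W_M(X)}D_{\rm KL}\big(\mu(E\mid Q)\,\|\,\pi_M(E\mid Q)\big),\tag{1}$$

where $\mathcal W_M(X)$ consists of the limiting joint distributions of states and transitions. They then considered an irreducible selector whose selecting states have stationary mass $\lambda\in(0,1)$. For each $\varepsilon>0$, they showed that

$$\lambda\dim S(X)+(1-\lambda)\operatorname{Dim}S^c(X)\ge\dim X-\varepsilon\tag{2}$$

once $\dim X$ is close enough to 1. Here $S(X)$ and $S^c(X)$ are the selected and unselected subsequences. Their examples show that (2) can fail at smaller dimensions.

**The first main result** (Theorem 1) strengthens (1). Formula (1) needs the frequencies of all transitions, and the stationary distribution enters it only through the constant $\pi_M(e\mid q)=1/2$. The Schnorr–Stimm theorem, in contrast, compares *state* frequencies with stationary probabilities. We show that (1) remains true when each divergence is replaced by a lower bound that depends on $X$ only through the frequency of one state. Moreover, there are explicit chains $U_k$ with a distinguished state $r$ such that, for every $X$,

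$$\dim X=\lim_{k\to\infty}\frac{\text{lower frequency of }r\text{ in the run of }U_k\text{ on }X}{\pi_{U_k}(r)}.$$

The upper frequency gives $\operatorname{Dim}X$ in the same way.

**The second main result** replaces (2) by exact statements, for strongly connected selectors. Theorem 2 determines the supremum of $\dim X$ under given positive bounds on $\dim S(X)$ and $\operatorname{Dim}S^c(X)$. For $S(X)$ alone, the answer has a matrix form (Theorem 3). For $0\le t\le1$,

$$\inf\{\dim S(X):\dim X\ge t\}=\max\Big\{0,\ \sup_{p>1}\frac{-P_t(p)}{p-1}\Big\}.$$

Here $P_t(p)$ is the growth rate of $\sum_y\|A_{y_1}(t)\cdots A_{y_m}(t)\|^p$ for two matrices read off from the selector. The right side is read as 0 when the series defining these matrices diverge. We obtain three further results for strongly connected selectors.

- If every state is within $d$ steps of a selecting state and $\beta=2^{\dim X}$, then $2^{\dim S(X)}\ge\beta^{d+1}-\beta^d-\dots-\beta$. No better bound in terms of $d$ and $\beta$ holds, beyond the trivial $\dim S(X)\ge0$ (Theorem 4).
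- Inequality (2) holds for all $X$ with $\varepsilon=C(1-\dim X)^{3/2}$, where $C$ depends on the selector. A two-state selector shows that the exponent is optimal (Theorem 5).
- Preservation of positive dimension is governed by a joint spectral radius, and is undecidable (Corollary 2 and Theorem 6).

Several of our tools are borrowed. The chains $U_k$ come from Lempel–Ziv parsing with restarts. The estimate that makes them universal is a form of the distinct-phrase inequality behind the compression theorem of Ziv and Lempel [18]. The rate function and exponential tilting are standard in large deviations [12]. The function $P_t$ is a matrix pressure in the sense of Feng and Lau [13]. Related sums, with exponents at most 1, occur for factor maps in [14, 3]. The duality in Theorem 2 is analogous to that between entropy inequalities and Brascamp–Lieb inequalities [8]. The undecidability proof uses a device of Blondel and Tsitsiklis [6].

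The closest earlier selection bounds that we know are those of [5] and the bound for arithmetic progressions in [15]. More recent work [4, 9] studies normality and prediction for larger classes of automata. Like [5], our results are instances of Lutz's Normality–Dimension Thesis, according to which theorems on normality are the dimension-one cases of theorems on finite-state dimension.

## 2 Preliminaries

Logarithms are in base 2. We write $X{\upharpoonright}n$ for the prefix of $X$ of length $n$, and $\rho(A)$ for the spectral radius of a matrix $A$. For a nonnegative matrix, $\|A\|$ is the sum of its entries. This quantity is submultiplicative.

An *automaton* $M$ has a finite state set $Q$, an initial state $q_0$ and a total deterministic transition function. We write $q\cdot w$ for the state reached from $q$ on the word $w$. The automaton is *strongly connected* if every state can be reached from every other.

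### 2.1 Finite-State Dimension

A *gambler* $G$ is an automaton whose states $g$ carry positive probabilities $G_g(0),G_g(1)$ with sum 1. Let $G_g(w)$ be the product of the probabilities given to the symbols of $w$ along the run from $g$. The *loss* of $G$ is $L_G(w)=-\log G_{g_0}(w)$, where $g_0$ is the initial state. Its capital is $2^{|w|-L_G(w)}$.

**Definition 1** ([11, 2]). For an infinite sequence $X$,
$$\dim X=\inf_G\liminf_n\frac{L_G(X{\upharpoonright}n)}n,\qquad \operatorname{Dim}X=\inf_G\limsup_n\frac{L_G(X{\upharpoonright}n)}n.$$
Both dimensions of a finite sequence are taken to be 0.

Any bets, including zero bets, can be replaced by positive rational bets at an arbitrarily small extra loss per symbol. So the definition agrees with the usual one, and countably many gamblers suffice. Adding or deleting a finite prefix changes neither dimension.

We use two standard arguments, one for upper bounds and one for lower bounds.

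**Lemma 1.** *Give each transition of an automaton a real cost $c(q,b)$, and let $c(q,w)$ be the total cost of reading $w$ from $q$. Suppose that $\max_q\sum_{|w|=\ell}2^{-c(q,w)}<1$ for some $\ell\ge1$. Then, for every $X$,*
$$\dim X\le\liminf_n\frac{c(q_0,X{\upharpoonright}n)}n,\qquad\operatorname{Dim}X\le\limsup_n\frac{c(q_0,X{\upharpoonright}n)}n.$$

*Proof.* The sum $v(q)=\sum_w2^{-c(q,w)}$ over all words converges geometrically, and $v(q)=1+\sum_b2^{-c(q,b)}v(q\cdot b)$. Hence
$$G_q(b)=\frac{2^{-c(q,b)}v(q\cdot b)}{v(q)-1}$$
defines a gambler. Telescoping gives $L_G(w)\le c(q_0,w)+\log v(q_0)$. ∎

**Lemma 2.**

(a) *For any probability measure $\mu$ on sequences, $\mu$-almost every $X$ satisfies $\dim X\ge\liminf_n-\frac1n\log\mu(X{\upharpoonright}n)$.*

(b) *Let $\emptyset\ne W\subseteq\{0,1\}^n$ with $n\ge1$. Every infinite concatenation $X$ of words of $W$ has $\operatorname{Dim}X\le\frac1n\log|W|$, and some such $X$ has $\dim X=\frac1n\log|W|$.*

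*Proof.* (a) For each gambler with rational bets, $G_{g_0}(X{\upharpoonright}n)/\mu(X{\upharpoonright}n)$ is a nonnegative supermartingale under $\mu$. Almost surely, each of these countably many supermartingales is bounded.

(b) A gambler that remembers the current incomplete block can realize any positive distribution on $\{0,1\}^n$. Taking this distribution close to uniform on $W$ gives the upper bound. For equality, apply (a) to independent uniform blocks from $W$. ∎

### 2.2 Finite-State Selectors

A *selector* is an automaton with a nonempty set $S\subseteq Q$ of selecting states. The word $S(q,w)$ consists of those symbols of $w$ that are read in a state of $S$, when the run starts at $q$. The sequence $S(X)$ is defined in the same way from $q_0$. We put $S^c=Q\setminus S$.

### 2.3 Markov Chains

Let $M$ be strongly connected. On fair random input it is an irreducible Markov chain, with transition matrix $T$ and stationary distribution $\pi_M$. For $S\subseteq Q$, let $V_{M,S}(X)$ be the set of limit points of the frequencies $|S(q_0,X{\upharpoonright}n)|/n$. Consecutive frequencies differ by $O(1/n)$, so this set is a compact interval.

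**Definition 2.** Put $T_\theta(q,q')=2^{\theta1_S(q)}T(q,q')$ and $\Lambda(\theta)=\log\rho(T_\theta)$. The *rate function* of $S$ is
$$I_{M,S}(f)=\sup_{\theta\in\mathbb R}\big(\theta f-\Lambda(\theta)\big).$$
When $S=\{r\}$, we write $V_{M,r}$ and $I_{M,r}$.

By the Perron–Frobenius theorem, $\Lambda$ is differentiable and $T_\theta$ has a positive right eigenvector $v_\theta$ with eigenvalue $2^{\Lambda(\theta)}$. Consequently, for every $q$,
$$\sum_{|w|=n}2^{-n+\theta|S(q,w)|}=2^{n\Lambda(\theta)+O(1)}.\tag{3}$$
In particular, $\Lambda$ is convex. The *tilted probabilities*
$$p_\theta(b\mid q)=2^{-1+\theta1_S(q)-\Lambda(\theta)}\,\frac{v_\theta(q\cdot b)}{v_\theta(q)}\tag{4}$$
are positive and sum to 1 over $b$.

## 3 A Single-State Characterization of Finite-State Dimension

We first determine what the frequency of one set of states implies about dimension.

**Lemma 3.** *Let $M$ be strongly connected and $S\subseteq Q$. Write $I=I_{M,S}$ and $V=V_{M,S}(X)$. For every $X$,*
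$$\dim X\le1-\sup_{f\in V}I(f),\qquad\operatorname{Dim}X\le1-\inf_{f\in V}I(f).$$
*For every $f$ in the range of $\Lambda'$, some $X$ with $V=\{f\}$ attains both bounds. Also, $I(f)=0$ if and only if $f=\pi_M(S)$.*

*Proof.* By (3), Lemma 1 applies to the costs $1-\theta1_S(q)+\Lambda(\theta)+\varepsilon$ for every $\varepsilon>0$. Therefore
$$1-\dim X\ge\max_{f\in V}\big(\theta f-\Lambda(\theta)\big),\qquad 1-\operatorname{Dim}X\ge\min_{f\in V}\big(\theta f-\Lambda(\theta)\big).$$
Take the supremum over $\theta$. In the second inequality, the minimax theorem lets us exchange it with the minimum. Indeed, $V$ is a compact interval, and the expression is continuous, affine in $f$ and concave in $\theta$.

Next, draw $X$ according to (4). The resulting chain is irreducible, so the frequency of $S$ converges almost surely to a constant $f$. Lemma 2(a) gives $\dim X\ge1-\theta f+\Lambda(\theta)$. Together with the first part, this forces $I(f)=\theta f-\Lambda(\theta)$ and equality in both bounds. Since the supremum defining $I(f)$ is attained at $\theta$, we have $f=\Lambda'(\theta)$.

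Taking $\theta=0$ gives $\Lambda'(0)=\pi_M(S)$. As $\Lambda(0)=0$, we have $I(f)=0$ exactly when the supremum is attained at 0, that is, when $f=\Lambda'(0)$. ∎

We now define the chains $U_k$. The Lempel–Ziv parsing [18] cuts its input into phrases. Each phrase is the shortest nonempty prefix of the remaining input that is not an earlier phrase. Let $\mathcal D_k$ be the set of words consisting of exactly $k$ complete phrases.

The first $j-1$ phrases and the empty word form a binary tree with $j$ nodes. So the $j$th phrase ranges over a complete prefix code with $j+1$ words. It follows that $\mathcal D_k$ is a complete prefix code with $(k+1)!$ words.

The states of $U_k$ are the proper prefixes of words of $\mathcal D_k$, and its initial state $r$ is the empty word. We set $u\cdot b=r$ if $ub\in\mathcal D_k$, and $u\cdot b=ub$ otherwise. This automaton is strongly connected.

**Theorem 1.** *For every infinite sequence $X$,*
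$$\dim X=1-\sup_{M,r}\ \sup_{f\in V_{M,r}(X)}I_{M,r}(f),\qquad \operatorname{Dim}X=1-\sup_{M,r}\ \inf_{f\in V_{M,r}(X)}I_{M,r}(f),$$
*where $M$ ranges over strongly connected automata and $r$ over their states. Both outer suprema can be replaced by limits along $(U_k,r)$. Moreover, if $V_{U_k,r}(X)=[f_k^-,f_k^+]$, then*
$$\dim X=\lim_{k\to\infty}\frac{f_k^-}{\pi_{U_k}(r)},\qquad\operatorname{Dim}X=\lim_{k\to\infty}\frac{f_k^+}{\pi_{U_k}(r)}.\tag{5}$$

*Proof.* Put $\ell_k=\log((k+1)!)$.

*(Forward direction.)* Let $v(r)=1$. For any other state $u$, let $v(u)$ be the number of words of $\mathcal D_k$ that extend $u$. Then $v(u\cdot0)+v(u\cdot1)$ equals $v(u)$ if $u\ne r$, and equals $2^{\ell_k}$ if $u=r$. So $v$ is a positive eigenvector of $T_{-\ell_k}$ with eigenvalue $1/2$.

Hence $\Lambda(-\ell_k)=-1$, and $I_{U_k,r}(f)\ge1-\ell_kf$. With $f$ ranging over $[f_k^-,f_k^+]$, Lemma 3 gives
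$$\dim X\le1-\sup_fI_{U_k,r}(f)\le\ell_kf_k^-,\qquad \operatorname{Dim}X\le1-\inf_fI_{U_k,r}(f)\le\ell_kf_k^+.\tag{6}$$

*(Converse direction.)* Fix a gambler $G$ and $\eta>0$. Summing over all states $g$ and all words $u$, put
$$C=\sum_g\sum_uG_g(u)2^{-\eta|u|}.$$
This is finite, because $G_g$ has mass 1 on each length. A word $w\in\mathcal D_k$ consists of $k$ distinct phrases. Thus $G_g(w)2^{-\eta|w|}$ is a product of $k$ terms of this sum with distinct indices. By the inequality of arithmetic and geometric means, it is at most $(C/k)^k$.

If $m\ge1$ symbols of $X{\upharpoonright}n$ are read in state $r$, then $X{\upharpoonright}n$ begins with $m-1$ words of $\mathcal D_k$. Therefore
$$(m-1)\,k\log(k/C)\le L_G(X{\upharpoonright}n)+\eta n.$$
Since $\ell_k\sim k\log(k/C)$, we obtain
$$\limsup_k\ell_kf_k^-\le\liminf_n\frac{L_G(X{\upharpoonright}n)}n+\eta,\qquad \limsup_k\ell_kf_k^+\le\limsup_n\frac{L_G(X{\upharpoonright}n)}n+\eta.$$
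Take the infimum over $G$ and $\eta$. By (6), we get $\ell_kf_k^-\to\dim X$ and $\ell_kf_k^+\to\operatorname{Dim}X$, and the middle terms of (6) have the same limits. By Lemma 3, no other pair $(M,r)$ gives a larger rate. This proves all claims except (5).

Finally, apply the limit just obtained to a fair random sequence. Almost surely it has dimension 1 and satisfies $f_k^-=\pi_{U_k}(r)$ for all $k$. Hence $\ell_k\pi_{U_k}(r)\to1$, and (5) follows. ∎

To compare Theorem 1 with (1), let $\mu\in\mathcal W_M(X)$ and take $S=\{r\}$ in (4). Gibbs' inequality gives
$$\sum_{q,b}\mu(q,b)\log\big(2\mu(b\mid q)\big)\ \ge\ \sum_{q,b}\mu(q,b)\log\big(2p_\theta(b\mid q)\big)=\theta\mu(r)-\Lambda(\theta).$$
The terms $\log v_\theta$ cancel because $\mu$ has equal inflow and outflow at each state. The left side is the divergence in (1), which is therefore at least $I_{M,r}(\mu(r))$. Theorem 1 says that the supremum is unchanged when everything in $\mu$ except the number $\mu(r)$ is discarded.

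The Schnorr–Stimm theorem is the equivalence of the first two conditions below.

**Corollary 1.** *The following are equivalent:*

(i) *$X$ is normal.*

(ii) *In every strongly connected automaton run on $X$, the frequency of each state converges to its stationary probability.*

(iii) *For infinitely many $k$, the frequency of $r$ in $U_k$ converges to $\pi_{U_k}(r)$.*

*Proof.* Normality is equivalent to $\dim X=1$ [7]. So (i) implies (ii) by Lemma 3. Clearly (ii) implies (iii), and (iii) implies (i) by (5). ∎

## 4 Agafonov's Theorem at Every Dimension

Throughout this section, the automaton of the selector is strongly connected unless we say otherwise.

### 4.1 The Exact Trade-Off

Fix nonempty sets $S_1,\dots,S_k\subseteq Q$. The setting of (2) is $(S_1,S_2)=(S,S^c)$.

A *weighting* is a nonnegative function $h$ on words such that $\sum_{|y|=m}h(y)\le1$ for every $m$. For $s\in(0,\infty)^k$ and $\alpha\in[0,\infty)^k$, define
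$$K_n(s,\alpha)=\max_{q\in Q}\ \sup_{h_1,\dots,h_k}\ \sum_{|w|=n}\ \prod_{i=1}^k\Big(2^{s_i|S_i(q,w)|}\,h_i\big(S_i(q,w)\big)\Big)^{\alpha_i},$$
where the $h_i$ are weightings and $0^0=1$. Put
$$\Theta(s)=\inf_\alpha\ \inf_{n\ge1}\ \frac1n\log K_n(s,\alpha).$$
The main step is the following alternative.

**Lemma 4.** *For every real $t$ and every $s\in(0,\infty)^k$, at least one of the following holds.*

(i) *There is an $X$ with $\dim X>t$ such that each $S_i(X)$ is infinite and $\operatorname{Dim}S_i(X)<s_i$.*

(ii) *There are $\alpha\in[0,\infty)^k$ and $C$ such that $K_n(s,\alpha)\le C(n+1)^{2k}2^{tn}$ for all $n\ge0$.*

*Proof.* Call a nonempty set $W$ of words *$q$-uniform* if its words have a common length $n$, lead from $q$ to a common state, and have a common value $m_i=|S_i(q,w)|$ for each $i$. For such a set, put $Y_i=\{S_i(q,w):w\in W\}$ and
$$x(W)=\big(\log|W|-tn,\ \ s_1m_1-\log|Y_1|,\ \dots,\ s_km_k-\log|Y_k|\big)\in\mathbb R^{k+1}.$$
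A *loop set* is a $q_0$-uniform set whose words lead back to $q_0$. The concatenation of two loop sets is a loop set. Because all lengths are fixed,
$$x(WW')=x(W)+x(W').\tag{7}$$

Suppose first that some loop set has $x(W)$ in the open positive orthant. Then every $m_i$ is positive. By Lemma 2(b), some concatenation $X$ of words of $W$ has $\dim X=\frac1n\log|W|>t$. Each $S_i(X)$ is a concatenation of words of $Y_i$, so $\operatorname{Dim}S_i(X)\le\frac1{m_i}\log|Y_i|<s_i$. Thus (i) holds.

Suppose now that no loop set has this property. Then the convex hull of the vectors $x(W)$ of loop sets also misses the orthant. Otherwise we could perturb a convex combination to have rational coefficients, clear denominators, and apply (7).

By the separating hyperplane theorem, there is a nonzero $a=(\alpha_0,\dots,\alpha_k)\ge0$ with $\langle a,x(W)\rangle\le0$ for all loop sets. If $W$ consists of one nonempty loop through every state, the last $k$ coordinates of $x(W)$ are positive. Hence $\alpha_0>0$, and we normalize $\alpha_0=1$.

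Any $q$-uniform set becomes a loop set when suitable fixed words of length less than $|Q|$ are attached at its two ends. This changes $x(W)$ by a bounded vector. So there is a constant $C_0$ such that every $q$-uniform set satisfies
$$|W|\prod_i\Big(\frac{2^{s_im_i}}{|Y_i|}\Big)^{\alpha_i}\le C_02^{tn}.\tag{8}$$

Fix $q$ and weightings $h_i$. Partition $\{0,1\}^n$ according to the final state, the numbers $m_i$, and the levels
$$j_i=\min\big\{n,\ \lfloor-\log h_i(S_i(q,w))\rfloor\big\}.$$
There are at most $|Q|(n+1)^{2k}$ classes, and each is $q$-uniform.

In each class, $|Y_i|\le2^{j_i+1}$. For $j_i<n$ this holds because $h_i>2^{-j_i-1}$ on $Y_i$, and for $j_i=n$ it is trivial. Consequently $h_i\le2^{-j_i}\le2/|Y_i|$ on $Y_i$. By (8), each class contributes at most $2^{\alpha_1+\dots+\alpha_k}C_02^{tn}$ to the sum defining $K_n$. This proves (ii). ∎

**Theorem 2.** *Let $S_1,\dots,S_k$ be nonempty sets of states of a strongly connected automaton, and let $s\in(0,\infty)^k$.*

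(a) *If $\dim S_1(X)\le s_1$ and $\operatorname{Dim}S_i(X)\le s_i$ for $i\ge2$, then $\dim X\le\Theta(s)$. If also $\operatorname{Dim}S_1(X)\le s_1$, then $\operatorname{Dim}X\le\Theta(s)$.*

(b) *For every $t<\Theta(s)$, there is an $X$ with $\dim X>t$ such that each $S_i(X)$ is infinite and $\operatorname{Dim}S_i(X)<s_i$.*

*In particular, for $(S_1,S_2)=(S,S^c)$,*
$$\sup\{\dim X:\ \dim S(X)\le s_1,\ \operatorname{Dim}S^c(X)\le s_2\}=\Theta(s_1,s_2).$$

*Proof.* Alternative (ii) of Lemma 4 implies $\Theta(s)\le t$, so (b) follows.

For (a), fix $\alpha$, a length $\ell\ge1$, a number $t>\frac1\ell\log K_\ell(s,\alpha)$, and $\varepsilon>0$. Choose gamblers $G^i$ such that
$$L_{G^i}(y)\le(s_i+\varepsilon)|y|+O(1),\qquad y=S_i(q_0,X{\upharpoonright}n),$$
holds for infinitely many $n$ when $i=1$, and for all $n$ when $i\ge2$. If $S_i(X)$ is finite, any gambler will do.

Form the product automaton with states $(q,g_1,\dots,g_k)$, in which $G^i$ advances only when $q\in S_i$. Let reading $b$ cost
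$$t+\sum_{i:\,q\in S_i}\alpha_i\big(-\log G^i_{g_i}(b)-s_i\big).$$
Each function $G^i_{g_i}$ is a weighting. So from any state, the sum of $2^{-\text{cost}}$ over words of length $\ell$ is at most $2^{-t\ell}K_\ell(s,\alpha)<1$.

For infinitely many $n$, the cost of $X{\upharpoonright}n$ is at most $(t+\varepsilon\sum_i\alpha_i)n+O(1)$. Lemma 1 gives $\dim X\le t+\varepsilon\sum_i\alpha_i$. Let $\varepsilon\to0$, and take the infimum over $t$, $\ell$ and $\alpha$. If $\operatorname{Dim}S_1(X)\le s_1$, the estimates can be made to hold for all $n$, and they bound $\operatorname{Dim}X$. ∎

For rational $s$, the number $\Theta(s)$ can be computed to any precision. Its definition, with rational $\alpha$, approximates it from above. By the proof of Lemma 4, the numbers $\frac1n\log|W|$, for loop sets with all $|Y_i|<2^{s_im_i}$, approximate it from below.

### 4.2 A Matrix Formula for the Selected Subsequence

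We now take a single set $S$. For real $t$, call $2^{-t|w|}$ the *$t$-weight* of the word $w$.

Define $Q\times Q$ matrices $N$, $E_0$ and $E_1$ as follows. For $q\notin S$, let $N(q,q')$ count the symbols $b$ with $q\cdot b=q'$. For $q\in S$, let $E_b(q,q\cdot b)=1$. All other entries are zero.

Put $t_0=\log\rho(N)$, which may be $-\infty$. Every state can reach $S$, so $t_0<1$. For $t>t_0$, put $R_t=\sum_{n\ge0}2^{-tn}N^n$, and let $A_b(t)$ be the $S\times S$ block of $2^{-t}E_bR_t$.

Thus the $(q,q')$ entry of $A_b(t)$ is the total $t$-weight of the words that lead from $q$ to $q'$ and select exactly the symbol $b$. It is a rational function of $2^{-t}$. Write $A_y=A_{y_1}\cdots A_{y_m}$.

**Definition 3.** For $t>t_0$ and $p>1$, let
$$P_t(p)=\lim_{m\to\infty}\frac1m\log\sum_{|y|=m}\|A_y(t)\|^p,\qquad \Phi(t)=\max\Big\{0,\ \sup_{p>1}\frac{-P_t(p)}{p-1}\Big\}.$$
For $t\le t_0$, let $\Phi(t)=0$.

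The limit exists by submultiplicativity. It is finite because every row of $A_b(t)$ is nonzero.

We will also use
$$Z_t(y)=\sum_{q\in Q}\ \sum_{w:\,S(q,w)=y}2^{-t|w|}.$$
Its value at the empty word is $\sum_n2^{-tn}\|N^n\|$, which is finite exactly when $t>t_0$.

For $t>t_0$, let $\xi^{\mathsf T}$ and $\zeta_b$ be the restrictions to $S$ of $\mathbf 1^{\mathsf T}R_t$ and $2^{-t}E_bR_t\mathbf 1$. Then
$$Z_t(yb)=\xi^{\mathsf T}A_y\zeta_b,\qquad \|A_{yb}\|=\mathbf 1^{\mathsf T}A_y(A_b\mathbf 1).$$
The vectors $\xi$, $\zeta_b$ and $A_b\mathbf 1$ are strictly positive. So $Z_t(y)$ and $\|A_y(t)\|$ agree up to factors bounded independently of $y$, and either may be used in Definition 3. Each $Z_t(y)$ is log-convex in $t$. Hence $P_t(p)$ is convex, and therefore continuous, in $t>t_0$.

**Lemma 5.** *If $\sup_yZ_t(y)=\infty$, then there is an $X$ with $\dim X>t$ such that $S(X)$ is infinite and ultimately periodic.*

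*Proof.* Fix $r\in S$. For each state $q$, fix a nonempty word $u_q$ leading from $r$ to $q$, and a word $v_q$ leading from $q$ to $r$. By hypothesis, there are $y,q,q'$ such that the words $u_qwv_{q'}$, with $q\cdot w=q'$ and $S(q,w)=y$, have total $t$-weight above 1. Choose a finite subset $W_0$ of weight $\gamma>1$.

All words of $W_0$ lead from $r$ to $r$ and select the same nonempty word $y'$. A concatenation of such words factors uniquely, because its $j$th factor begins at selected symbol number $(j-1)|y'|+1$. Hence $W_0^j$ has weight $\gamma^j$.

The words of $W_0^j$ have only $O(j)$ different lengths. For large $j$, those of some length $n$ therefore form a set $W$ with $|W|>2^{tn}$. Apply Lemma 2(b) to $W$, and prepend a word leading from $q_0$ to $r$. ∎

**Theorem 3.** *For every strongly connected selector and every $t\in[0,1]$:*

(a) *If $\dim X\ge t$, then $\dim S(X)\ge\Phi(t)$. If $\operatorname{Dim}X\ge t$, then $\operatorname{Dim}S(X)\ge\Phi(t)$.*

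(b) *For every $s>\Phi(t)$, there is an $X$ with $\dim X\ge t$ such that $S(X)$ is infinite and $\operatorname{Dim}S(X)<s$.*

*Proof.* (a) Suppose that $\dim S(X)<s<\Phi(t)$. Then $t>t_0$, and $P_t(p)<-(p-1)s$ for some $p>1$. By continuity, the same inequality holds at some $t'\in(t_0,t)$.

Put $\alpha=1-1/p$. For any weighting $h$, Hölder's inequality gives
$$\sum_{|y|=m}h(y)^\alpha Z_{t'}(y)\le\Big(\sum_{|y|=m}Z_{t'}(y)^p\Big)^{1/p}.$$
Grouping words by what they select, we obtain, for all $n$,
$$2^{-t'n}K_n(s,\alpha)\le\sum_{m\ge0}2^{\alpha sm}\Big(\sum_{|y|=m}Z_{t'}(y)^p\Big)^{1/p}.$$
The series converges because $\alpha s+P_{t'}(p)/p<0$. Hence $\Theta(s)\le t'$, and Theorem 2(a) gives $\dim X<t$. The same argument applies to $\operatorname{Dim}$.

(b) If $t\le t_0$, use Lemma 5, since ultimately periodic sequences have strong dimension 0.

If $t=1$, every row of $A_b(1)$ sums to $1/2$, because the fair chain reaches $S$ almost surely. So $P_1(p)=1-p$ and $\Phi(1)=1$. By (a), any normal $X$ has the required properties.

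Now let $t_0<t<1$, and suppose that no suitable $X$ exists. Then Lemma 4(ii) holds with $k=1$ and some $\alpha$. We have $\alpha>0$, since $K_n(s,0)=2^n$. Fix $t'>t$. For every $m$ and every probability vector $h$ on $\{0,1\}^m$,
$$2^{\alpha sm}\sum_{|y|=m}h(y)^\alpha Z_{t'}(y)\le|Q|\sum_{n\ge0}2^{-t'n}K_n(s,\alpha)=:C'<\infty.\tag{9}$$
There are two cases.

- If $\alpha<1$, put $p=1/(1-\alpha)$ and take $h$ proportional to $Z_{t'}^p$. The sum on the left of (9) becomes $(\sum_yZ_{t'}(y)^p)^{1/p}$. Thus $P_{t'}(p)\le-(p-1)s$.
- If $\alpha\ge1$, take $h$ to be a point mass. This gives $Z_{t'}(y)\le C'2^{-s|y|}$ for all $y$. Thus $P_{t'}(p)\le1-ps$ for every $p>1$.

Let $t'\downarrow t$, and in the second case then let $p\to\infty$. In both cases $\Phi(t)\ge s$, a contradiction. ∎

Since $\Phi(1)=1$, Agafonov's theorem for these selectors is the case $t=1$ of Theorem 3(a).

The point at which $\Phi$ becomes positive is determined by the *joint spectral radius*
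$$\hat\rho(t)=\lim_{m\to\infty}\max_{|y|=m}\|A_y(t)\|^{1/m}.$$

**Corollary 2.** *For a strongly connected selector and $t\in[0,1]$, the following are equivalent:*

(i) *Every $X$ with $\dim X>t$ has $\dim S(X)>0$.*

(ii) *$t>t_0$ and $\hat\rho(t)\le1$.*

*Proof.* If (ii) fails, then $\sup_yZ_t(y)=\infty$, and Lemma 5 refutes (i).

Assume (ii), and let $t'=\dim X>t$. Entrywise, $A_b(t')\le2^{t-t'}A_b(t)$, so $\hat\rho(t')<1$. Then $P_{t'}(p)\le1+p\log\hat\rho(t')<0$ for large $p$. Hence $\Phi(t')>0$, and Theorem 3(a) applies. ∎

### 4.3 Explicit Bounds

For the cycle that selects every $d$th symbol, $A_0(t)$ and $A_1(t)$ both equal the scalar $2^{d-1-dt}$. So $\Phi(t)=\max\{0,dt-(d-1)\}$, which is the bound of [15]. The next theorem gives its counterpart for general strongly connected selectors.

**Theorem 4.** *Suppose that every state of a strongly connected selector can reach $S$ in at most $d$ steps. Then every $X$ satisfies*
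$$2^{\dim S(X)}\ge\beta^{d+1}-\sum_{j=1}^d\beta^j,\qquad\text{where }\beta=2^{\dim X}.$$
*For each $d$, some such selector with $d+1$ states satisfies*
$$\Phi(\log\beta)=\log\max\Big\{1,\ \beta^{d+1}-\sum_{j=1}^d\beta^j\Big\}\qquad\text{for all }\beta\in[1,2].$$

*Proof.* Put $t=\log\beta$, $z=1/\beta$ and $\Delta=\beta^d-\sum_{j=0}^{d-1}\beta^j$. The number $\Delta$ arises from 1 by $d$ applications of $x\mapsto\beta x-1$, so $\Delta\le1$. For the inequality, we may assume that $\Delta>0$.

Define $\varphi(0)=1$ and $\varphi(j)=z\varphi(j-1)+z/\Delta$. Since $z+\dots+z^d=1-z^d\Delta$, we have $\varphi(d)=1/\Delta\ge1$. Successive differences of $\varphi$ have the same sign, so $\varphi(j)\le1/\Delta$ for $0\le j\le d$.

Let $\psi(q)$ be the total $t$-weight of the words that, read from $q$, first reach $S$ at their end. Thus $\psi(q)=1$ for $q\in S$.

We claim that $\psi(q)\le\varphi(j)$ if $q$ is at distance $j$ from $S$. Restrict to words of length at most $n$ and use induction on $n$. For $j\ge1$, one successor of $q$ is at distance $j-1$, and the other is at distance at most $d$. So the restricted weight is at most $z\varphi(j-1)+z/\Delta=\varphi(j)$, as claimed.

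Any word that selects nothing from $q$ extends, by at most $d$ symbols, to a word counted by $\psi(q)$. Each such word arises at most $d+1$ times. Hence $Z_t$ is finite at the empty word, and $t>t_0$.

Put $\sigma=\log(\beta\Delta)\le1$. The row sums of $A_b(t)$ are at most $z/\Delta=2^{-\sigma}$, so $P_t(p)\le1-p\sigma$. Letting $p\to\infty$ gives $\Phi(t)\ge\sigma$. Theorem 3(a) now gives the inequality.

For optimality, take the states $0,\dots,d$ and $S=\{0\}$. From a state $j\ge1$, the symbol 0 leads to $j-1$. All other transitions lead to $d$.

If $t>t_0$, then $\psi$ is finite and $\psi(j)=z\psi(j-1)+z\psi(d)$ for $j\ge1$. This gives $\Delta\psi(d)=1$. Thus $A_0(t)=A_1(t)=2^{-\sigma}$, and $\Phi(t)=\max\{0,\sigma\}$. If $t\le t_0$, then $\Phi(t)=0$, and $\Delta\le0$ by the first part. ∎

For $d=1$, for example, positive dimension survives selection whenever $\dim X>\log\frac{1+\sqrt5}2$, however many states the selector has.

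We return to inequality (2). Let $\emptyset\ne S\ne Q$, $\lambda=\pi_M(S)$ and $\kappa=\min\{\lambda,1-\lambda\}$. The function $1_S-\lambda$ has stationary mean zero, so the Poisson equation $u-Tu=1_S-\lambda$ has a solution $u$. Put
$$\omega=\max_q|u(q\cdot0)-u(q\cdot1)|.$$

**Theorem 5.** *For every strongly connected selector with $\emptyset\ne S\ne Q$ and every $X$,*
$$\lambda\dim S(X)+(1-\lambda)\operatorname{Dim}S^c(X)\ \ge\ \dim X-C\,(1-\dim X)^{3/2},$$
*where $C=\max\{2\omega/\kappa,\ 4\omega^3/\kappa^2\}$.*

*Proof.* Write $\delta=1-\dim X$, $a=1-\dim S(X)$ and $b=1-\operatorname{Dim}S^c(X)$.

As in [5], run a nearly optimal gambler for $S(X)$ on the selected symbols, and one for $S^c(X)$ on the others. Let $m_n=|S(q_0,X{\upharpoonright}n)|$. For infinitely many $n$, the total loss is at most
$$(1-a)m_n+(1-b)(n-m_n)+\varepsilon n+O(1).$$
Pass to a limit point of $m_n/n$ along these $n$, and then let $\varepsilon\to0$. By compactness, some $f\in V_{M,S}(X)$ satisfies
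$$fa+(1-f)b\le\delta.\tag{10}$$

We next bound $\eta=|f-\lambda|$. The inequality $\frac12(2^x+2^{-x})\le2^{x^2}$ and the Poisson equation give, coordinatewise,
$$T_\theta\,2^{\theta u}\le2^{\theta\lambda+\theta^2\omega^2/4}\,2^{\theta u}.$$
Hence $\Lambda(\theta)\le\theta\lambda+\theta^2\omega^2/4$. By Lemma 3, $\delta\ge\theta(f-\lambda)-\theta^2\omega^2/4$ for all $\theta$. It follows that $\eta\le\omega\sqrt\delta$.

Put $e=\lambda a+(1-\lambda)b$. We must show that $e\le\delta+C\delta^{3/2}$. By (10),
$$e\le\delta+\eta\max\{a,b\}\le\delta+\eta\min\{1,e/\kappa\}.$$
If $\eta\le\kappa/2$, this gives $e\le2\delta$, and then $e\le\delta+2\eta\delta/\kappa$. If $\eta>\kappa/2$, it gives $e\le\delta+\eta\le\delta+4\eta^3/\kappa^2$. In either case, $\eta\le\omega\sqrt\delta$ finishes the proof. ∎

**Transient states.** The selectors of [5] may have transient states that lead into a unique ergodic set. If the run on $X$ enters that set, our results apply to it after a finite prefix is deleted.

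Otherwise, $X$ avoids a fixed word that drives every state into the ergodic set. Such a word is built by treating the states one after another. By Lemma 2(b), $1-\dim X$ is then bounded below by a positive constant depending only on the selector, and Theorem 5 holds trivially with a larger $C$. So Theorem 5 implies (2) for all the selectors considered there.

### 4.4 Tightness and Undecidability

**Example (the exponent $3/2$ is optimal).** Take two states $q_0,q_1$ and $S=\{q_0\}$. Let $q_0\cdot1=q_1$, and let the other three transitions lead to $q_0$. Then $\lambda=2/3$.

Generate $X$ by emitting 1 with probability $\gamma\in(1/2,1)$ in $q_0$, and a fair bit in $q_1$. Let $H$ be the binary entropy function. Almost surely, $q_0$ has frequency $1/(1+\gamma)$. Lemma 2(a), together with the gamblers that bet the true probabilities, gives almost surely
$$\dim S(X)=H(\gamma),\qquad\operatorname{Dim}S^c(X)=1,\qquad\delta:=1-\dim X=\frac{1-H(\gamma)}{1+\gamma}.$$
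As $\gamma\downarrow1/2$, we have $\delta\sim(2\gamma-1)^2/(3\ln2)$. Therefore
$$\dim X-\tfrac23\dim S(X)-\tfrac13\operatorname{Dim}S^c(X)=\frac{2\gamma-1}3\,\delta\ \sim\ \sqrt{\frac{\ln2}3}\;\delta^{3/2}.$$
So the exponent in Theorem 5 cannot be raised. In particular, for this selector, (2) fails with $\varepsilon=0$ at dimensions arbitrarily close to 1.

Finally, we show that the joint spectral radius in Corollary 2 cannot be replaced by any decidable criterion. We use the following theorem, which goes back to Condon and Lipton [10] and is proved in this form in [16, Theorem 1].

> Given two stochastic matrices $B_0,B_1$ with entries in $\{0,\frac12,1\}$, a start state 1 and an accepting state $a\ne1$, it is undecidable whether some word $u$ satisfies $(B_u)_{1,a}>\frac12$.

**Theorem 6.** *No algorithm decides, given a strongly connected selector, whether every $X$ with $\dim X>1/2$ has $\dim S(X)>0$.*

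*Proof.* Take an instance $B_0,B_1,a$. We may assume that $a$ is reachable from state 1, and we delete all unreachable states.

The selector has a *main state* for each remaining index $i$. From main state $i$, it reads and selects two symbols. It then proceeds as follows, selecting nothing until it reaches a main state.

- Suppose the two symbols are $0b$. Write row $i$ of $B_b$ as the average of two unit vectors $\mathbf e_j$ and $\mathbf e_{j'}$, possibly equal. The selector reads two more symbols, and moves to main state $j$ or $j'$ according to the first of them.
- Suppose they are $1b$ and $i\ne a$. The selector moves directly to main state 1.
- Suppose they are $1b$ and $i=a$. The selector reads one word of the complete prefix code $0\{0,1\}\cup1\{0,1\}^3$, and moves to main state 1.

This selector is strongly connected. Its nonselecting states contain no cycle, so $t_0=-\infty$.

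Now compute weights at $t=1/2$. In the first case, each of the two branches consists of two words of length 4, and has weight $1/2$. In the second case, the weight is $1/2$. In the third, it is $2\cdot2^{-2}+8\cdot2^{-3}=3/2$. Restricted to the main states, we therefore have
$$A_{0b}=B_b,\qquad A_{10}=A_{11}=J:=\big(\tfrac12\mathbf 1+\mathbf e_a\big)\mathbf e_1^{\mathsf T}.$$
Every second selecting state along a run is a main state. So $\hat\rho(1/2)^2$ is the joint spectral radius of $\{B_0,B_1,J\}$.

As in [6], the rank-one matrix $J$ tests acceptance:
$$JB_uJ=\big(\tfrac12+(B_u)_{1,a}\big)J.$$
If $(B_u)_{1,a}\le1/2$ for all $u$, then all products of $B_0,B_1,J$ are bounded, and $\hat\rho(1/2)\le1$. If $(B_u)_{1,a}>1/2$ for some $u$, then the powers of $B_uJ$ grow exponentially, and $\hat\rho(1/2)>1$. By Corollary 2, deciding the stated property would decide the given instance. ∎
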